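\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\def\*#1{\mathbf{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hel}{\mathrm{hel}}
\newcommand{\kf}{\texttt{KernelFilter}}
\newcommand{\ks}{\texttt{KernelSketch}}
\newcommand{\df}{\texttt{DynamicFilter}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{The Space Complexity of Symmetric Tensor Factorization\\ and Its Coresets in Streams with Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $p$-th moment tensor of a stream of vectors in $\R^d$ has $d^p$ entries, but its contractions can be approximated from a coreset of about $d^{p/2}$ vectors. We show that this saving disappears when vectors can also be deleted. For every integer $p$, estimating a single contraction, or a single norm $\|\*A\*x\|_p$, takes $\tilde\Theta(d^p)$ bits. For $p\ge3$, so does estimating the spectral norm of the whitened tensor. For $p\ge2$, producing a coreset takes $\tilde\Theta(d^{p+1})$ bits. For every non-integer $p$, estimating $\|\*A\*x\|_p$ takes space polynomial in the length of the stream. If the surviving vectors are promised to be distinct, the answers for norms and coresets become $\tilde\Theta(d^{\lceil p/2\rceil})$ and $\tilde\Theta(d^{\lceil p/2\rceil+1})$. In that setting the kernelization of Chhaya, Choudhari, Dasgupta and Shit is optimal, including its rounding of $p/2$. The lower bounds hold for arbitrary randomized one-pass algorithms on streams of length polynomial in $d$. They follow from one theorem that turns interpolation identities for polynomials into space lower bounds.
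\end{abstract}

\section{Introduction}
A large set of vectors $\*a_i\in\R^d$, viewed as the rows of a matrix $\*A$, often has to be summarized while it is being read. For learning latent variable models, the object to summarize is the moment tensor $\T=\sum_i\*a_i^{\otimes p}$, whose CP decomposition reveals the hidden parameters \cite{AGHKT}. Power iteration only needs an approximation to the contractions $\T(\*x,\dots,\*x)=\sum_i(\*a_i^T\*x)^p$. Chhaya, Choudhari, Dasgupta and Shit \cite{CCDS} therefore asked for a \emph{coreset}: weights $c_i\ge0$, few of them nonzero, such that for all $\*x$,
\begin{align}
\Big|\sum_i c_i(\*a_i^T\*x)^p-\sum_i(\*a_i^T\*x)^p\Big|&\le\epsilon\|\*A\*x\|_p^p,\label{eq:contract}\\
\Big|\sum_i c_i|\*a_i^T\*x|^p-\sum_i|\*a_i^T\*x|^p\Big|&\le\epsilon\|\*A\*x\|_p^p.\label{eq:lp}
\end{align}
Their algorithm \kf\ replaces each row $\*a$ by $\*a^{\otimes\lceil p/2\rceil}$, which lowers the exponent from $p$ to at most $2$. They asked whether the loss it suffers for odd $p$ can be reduced, and how kernelization is related to Lewis weights. When rows are only inserted, Lewis weights have since proved to be the better tool. They give $\tilde O(d^{p/2})$ rows, hence $\tilde O(d^{p/2+1})$ bits, for every real $p\ge2$ and constant $\epsilon$ \cite{WYonline,WYgeo}.

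Rows may also be deleted, as when documents are withdrawn from a corpus. A row that was negligible on arrival can then become the only one that matters in some direction, so sampling on arrival fails. The tensor $\T$ itself is easy to maintain under deletions, but avoiding its $d^p$ entries was the purpose of the coreset. We determine whether anything smaller can be maintained. The results are summarized in Table~\ref{tab}, where $n$ is the length of the stream.

\begin{table}[h]
\caption{Space in bits for fixed $p$, constant accuracy and $n\ge d^{C}$. The last two columns are proved here. The best earlier lower bounds that we know for $p\ge2$ are $\tilde\Omega(d^{p/2})$ for one query and $\tilde\Omega(d^{p/2+1})$ for all queries \cite{LWW}.}\label{tab}
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l||l|l|}\hline
Task & No deletions & Deletions & Deletions, distinct rows\\\hline\hline
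One query $\|\*A\*x\|_p$, integer $p$ & $\tilde O(d^{\lceil p/2\rceil})$ & $\tilde\Theta(d^{p})$ & $\tilde\Theta(d^{\lceil p/2\rceil})$\\\hline
One query $\|\*A\*x\|_p$, non-integer $p$ & $\tilde O(d^{\lceil p/2\rceil})$ & $n^{\Omega(1)}$ & $\tilde\Theta(d^{\lceil p/2\rceil})$\\\hline
Coreset, integer $p\ge2$ & $\tilde O(d^{p/2+1})$ & $\tilde\Theta(d^{p+1})$ & $\tilde\Theta(d^{\lceil p/2\rceil+1})$\\\hline
Coreset, non-integer $p>2$ & $\tilde O(d^{p/2+1})$ & $n^{\Omega(1)}$ & $\tilde\Theta(d^{\lceil p/2\rceil+1})$\\\hline
\end{tabular}
\end{center}
\end{table}

\paragraph{Our Contributions:}
\begin{itemize}
\item For integer $p$, storing the whole tensor is optimal up to logarithmic factors, even for answering one contraction (Theorem~\ref{thm:one}). For $p\ge3$ the same is true of estimating the spectral norm of the whitened tensor, a task that involves no query (Corollary~\ref{cor:white}).
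\item For non-integer $p$, no algorithm uses $\mathrm{poly}(d,\log n)$ space (Theorem~\ref{thm:frac}). Thus $p=1$ takes $\tilde\Theta(d)$ bits and $p=2$ takes $\tilde\Theta(d^2)$ bits, while every exponent in between takes $n^{\Omega(1)}$ bits. So do the Huber and Tukey losses (Corollary~\ref{cor:loss}).
\item If the surviving rows are distinct, kernelization is optimal for every real $p>0$ (Theorem~\ref{thm:one}). The space jumps by a factor of $d$ just after each even integer.
\item A coreset costs one more factor of $d$ than a single query, up to logarithmic factors. We give an algorithm, \df, and a matching lower bound (Theorem~\ref{thm:core}).
\item All the lower bounds come from a lifting theorem (Theorem~\ref{thm:lift}). A polynomial of degree less than $h$ cannot distinguish a row with large $\*a^T\*x$ from a suitable signed combination of other rows. The theorem shows that every algorithm with much less than $d^h$ bits has the same weakness.
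\end{itemize}
Section~\ref{sec:pre} fixes the model and Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:alg} states the algorithms and theorems, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:app} gives the applications.

\section{Preliminaries}\label{sec:pre}
Vectors and matrices are written in boldface, $\|\cdot\|$ is the Euclidean norm, and logarithms are to base $2$. The exponent $p$ is fixed, and $n\ge d\ge2$. Constants may depend on $p$ unless they are called absolute. A tilde hides powers of $\log n$. A $D$-approximation of $F$ is a number in $[F/D,DF]$. For non-integer $p$, a coreset only has to satisfy \eqref{eq:lp}.

\textbf{Dynamic streams:} We use the standard model of \cite{Ind04}. A stream has at most $n$ updates. Each inserts one copy of a vector of $\U=\{-n,\dots,n\}^d$, or deletes one copy of a vector that is present. At the end $\*a$ has multiplicity $f_{\*a}\ge0$, and $\*A$ has $f_{\*a}$ rows equal to $\*a$.

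An algorithm with $s$ bits is, once its random string is fixed, an automaton with $2^s$ states that reads the updates. We do not charge for time or for the random string. A query $\*x$ is revealed after the stream. For each stream and each query, the answer must be correct with probability $0.99$. In the \emph{distinct-row} variant, correctness is required only when the final multiplicities are $0$ or $1$. Intermediate multiplicities may be larger.

We use the following known results.

\begin{theorem}[Stable sketches \cite{Ind06,KNW}]\label{thm:stable}
Fix $\rho\in(0,2]$. There is a random matrix $\*S$ with $O(\epsilon^{-2})$ rows and $O(\log(n/\epsilon))$-bit entries such that, for each $\*u\in\R^{\U}$ with at most $n$ nonzero entries, $\|\*u\|_\rho$ can be estimated within $1\pm\epsilon$ from $\*S\*u$ with probability $0.99$.
\end{theorem}

\begin{theorem}[CountSketch \cite{CCF,TZ}]\label{thm:cs}
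There is a random $\{0,\pm1\}$ matrix $\*S$ with $O(\tau^{-2}\log(|\U|/\delta))$ rows, and there are estimates $\hat u_{\*a}$ and $\hat F$ computed from $\*S\*u$, such that for each $\*u\in\R^{\U}$, with probability $1-\delta$,
\[
\max_{\*a}|\hat u_{\*a}-u_{\*a}|\le\tau\|\*u\|/10,\qquad |\hat F-\|\*u\||\le\|\*u\|/10 .
\]
The estimates are medians of signed bucket sums and of norms of hash tables. In particular they are positively homogeneous in $\*u$ and $1$-Lipschitz for $\|\cdot\|_1$.
\end{theorem}

The \emph{sensitivity} of row $i$ is $\sup_{\*x}|\*a_i^T\*x|^p/\|\*A\*x\|_p^p$. For $p\ge2$ the sensitivities sum to at most $d^{p/2}$; see \cite{WYsens}.

We write $\mathrm H$ for entropy, $\mathrm I$ for mutual information and $\TV$ for total variation distance. The Hellinger metric is defined by $\hel(P,P')^2=1-\sum_z\sqrt{P(z)P'(z)}$, and $\TV\le\sqrt2\,\hel$. If $O$ has law $P$ or $P'$ according to a fair bit $Y$, then $\mathrm I(Y;O)\ge\hel(P,P')^2$ \cite{BJKS}. The translate of a law $P$ by $\*y$ is written $P+\*y$.

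\section{Related Work}\label{sec:rel}
Schechtman \cite{Sch} used tensor powers to embed subspaces of $L_p$ for even $p$, and \cite{CCDS} extended the idea to odd $p$ and to streams. Lewis weight sampling \cite{CP} was made online in \cite{WYonline}. Space bounds for insertion-only streams are given in \cite{WYgeo,WWXZ}. The lower bounds of Li, Wang and Woodruff \cite{LWW} apply even to summaries computed offline, so they cannot exceed the size of a coreset.

With deletions, Andoni and Nguyen \cite{AN} used moments to estimate the width of a planar point set. Munteanu and Omlor \cite{MO} obtain coresets for $1\le p\le2$ when the entries of an indexed matrix are updated. There each row has its own index, as in our distinct-row variant. Chen, Khanna and Li \cite{CKL} observed for graphs that additive updates to weights make sparsification harder, and proved lower bounds for a restricted class of sketches. \df\ follows the plan of subsampling and recovering heavy rows that Kapralov et al.\ \cite{KLMMS} used for graphs.

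Algorithms that allow deletions can be converted to linear sketches if they are correct on long enough streams \cite{LNW,AHLW,HLY}. Jiang, Liu and Yu \cite{JLY} obtain such a conversion for streams of length polynomial in the size of the universe. It can fail when the streams are restricted further \cite{KP}. Our coreset lower bound uses a universe of size $2^{\Omega(d)}$ and streams of length $\mathrm{poly}(d)$, so we prove the form of linearity that we need directly. Conditioning on the states between random blocks comes from \cite{HLY}. The use of entropy increments of a random walk goes back to \cite{KV}.

The closest lower bounds are those for the diameter in dynamic streams \cite{KPSW,PSW,GH}, the first of which works through minrank, and those of Bandekar, Sharma and Velusamy \cite{BSV} for constraint satisfaction. In \cite{BSV} the exponent of the space is also the degree of a polynomial, whose coefficients are used to combine sketches in a reduction from indexing. There the polynomial comes with the constraints. Here it has to be embedded in the inner products of $d$-dimensional vectors. Our embedding is in the spirit of Sherstov's pattern matrices \cite{She}. Bounding one rank from below by exhibiting a complementary matrix of low rank is a familiar device for minrank; see \cite{Hav}.

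\section{Algorithms and Guarantees}\label{sec:alg}
We treat two settings together. Each has its own kernel order $h$.
\begin{itemize}
\item[(R)] Rows may repeat, $p$ is a positive integer, and $h=p$.
\item[(D)] The final rows are distinct, $p>0$ is real, and $h=\lceil p/2\rceil$.
\end{itemize}
Let $\rho=p/h\le2$, and define $\*u^{\*x}\in\R^{\U}$ by $u^{\*x}_{\*a}=f_{\*a}(\*a^T\*x)^h$. In both settings,
\begin{equation}\label{eq:kernel}
\|\*u^{\*x}\|_\rho^\rho=\|\*A\*x\|_p^p .
\end{equation}

\subsection{\ks}
The first module applies a linear sketch $\*S$, with columns $\*S_{\*a}$, to the kernelized rows of \cite{CCDS}.

\begin{algorithm}[h]
\caption{\ks$(\*S)$}
\begin{algorithmic}
\STATE $\*M=\*0$
\STATE On insertion or deletion of $\*a$: $\*M=\*M\pm\*S_{\*a}\,\mathrm{vec}(\*a^{\otimes h})^T$
\STATE On query $\*x$: return $\*M\,\mathrm{vec}(\*x^{\otimes h})$, which equals $\*S\*u^{\*x}$
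\end{algorithmic}
\end{algorithm}

By \eqref{eq:kernel} and Theorem~\ref{thm:stable}, it estimates $\|\*A\*x\|_p$ within $1\pm\epsilon$ using $O(d^h\epsilon^{-2}\log(n/\epsilon))$ bits. Without deletions, a time stamp makes the rows distinct, which gives the first two entries under ``No deletions'' in Table~\ref{tab}. Our first theorem says that this simple algorithm is optimal.

\begin{theorem}\label{thm:one}
In either setting there are $c,C>0$ such that, for $n\ge d^C$, every algorithm that returns an $n^c$-approximation of $\|\*A\*x\|_p$ uses $\tilde\Omega(d^h)$ bits. For integer $p$, the same holds for every algorithm that returns $\T(\*x,\dots,\*x)$ with error at most $\frac12\|\*A\*x\|_p^p$.
\end{theorem}

\subsection{\df}
To obtain actual rows we run \ks\ on nested subsamples. From each subsample we extract the part of every row that is heavy for some query, and leave the rest to be subsampled.

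\begin{algorithm}[h]
\caption{\df$(\tau)$}
\begin{algorithmic}
\STATE Give each $\*a\in\U$ an independent depth, with $\Pr[\mathrm{depth}(\*a)\ge l]=2^{-l}$. Let $\Lambda=\lceil\log(1000n)\rceil$.
\STATE For $l=0,\dots,\Lambda$, run \ks\ on the updates of depth at least $l$, using an independent CountSketch with parameters $\tau$ and $\delta=(\tau/n)^{Cd}$.
\FOR{$l=0,\dots,\Lambda$, after the stream}
\STATE Using sketch $l$, let $\hat f_{\*a}$ be the least integer $\ge0$ with $\hat f_{\*a}|\*a^T\*x|^h\ge|\hat u^{\*x}_{\*a}|-\tau\hat F^{\*x}/4$ for all $\*x$.
\STATE Add $2^l\hat f_{\*a}$ to the weight of $\*a$ in the coreset.
\STATE Delete $\hat f_{\*a}$ copies of $\*a$ from every sketch $l'$ with $l<l'\le\mathrm{depth}(\*a)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:core}
Let $p\ge2$ and $0<\epsilon\le1/2$. In either setting, \df\ with a suitable $\tau$ uses $d^{h+1}(\epsilon^{-1}\log n)^{O(1)}$ bits. With probability $0.99$ its output, after an offline thinning step, is a coreset with $d^{p/2}(\epsilon^{-1}\log n)^{O(1)}$ rows. Conversely, for $n\ge d^C$, every algorithm that outputs a coreset uses $\tilde\Omega(d^{h+1})$ bits.
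\end{theorem}

The decoding step searches over all rows and queries, and we do not claim that it runs in polynomial time. The lower bound needs only one of \eqref{eq:contract} and \eqref{eq:lp}, and only on a two-dimensional query space that is not known in advance.

\subsection{Non-integer $p$}
\begin{theorem}\label{thm:frac}
Let $p>0$ be a non-integer, and allow repeated rows. There are $c,C>0$ such that, for $d^C\le n\le2^{d^{1/11}}$, every algorithm that returns an $n^c$-approximation of $\|\*A\*x\|_p$ uses at least $n^c$ bits.
\end{theorem}

All three lower bounds hold for rows in $\{0,1\}^d$.

\subsection{The lifting theorem}
For a polynomial $\psi=\sum_m\psi_mX^m$ in $X_0,\dots,X_{k-1}$, let $\|\psi\|_1=\sum_m|\psi_m|$ and let $\psi_0$ be the constant term. Given $h$, write $\psi\equiv\psi'$ if the Taylor expansions at $(1,\dots,1)$ agree in all degrees below $h$.

\begin{definition}
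A \emph{relation of order $h$} consists of weights $\*w\in\Z^k$, an integer $t^*$, and an integer polynomial $\psi$ of degree at most $4h$ with $\psi\equiv0$ and $\psi_0>0$. The \emph{level} of $X^m$ is $t^*+\*w^Tm$. We write $\psi[t]$ for the sum of $|\psi_m|$ over the nonconstant monomials of level $t$.
\end{definition}

The condition $\psi\equiv0$ says that $\sum_m\psi_mF(m)=0$ for every polynomial $F$ of degree less than $h$. So a relation is an interpolation formula for $F(0)$.

Put $K=d^{4h}$. An \emph{instance} consists of an integer query $\*x$ with $\|\*x\|_\infty\le|t^*|+\|\*w\|_1$ and a matrix $\*A$ whose rows lie in $\{0,1\}^d$ and begin with $1$. The rows are split into a \emph{background} and possibly an \emph{outlier} $\*a^*$ with $(\*a^*)^T\*x=t^*$. There are two types.
\begin{itemize}
\item Type R. The outlier, if present, has multiplicity $(4h)!\,\psi_0$. For each $t$, at most $2K^2\psi[t]$ background rows, counted with multiplicity, have $\*a^T\*x=t$. We set $\nu=4h$.
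\item Type D, defined when $\psi_0=1$. All rows are distinct. There are at most $10^5K^4\|\psi\|_1^2$ background rows, and each has $\psi[\*a^T\*x]>0$. We set $\nu=(4h)^2$.
\end{itemize}

\begin{theorem}\label{thm:lift}
There are absolute constants $c,C>0$ with the following property. Fix a relation of any order $h\ge1$ and a type, and let $d\ge C(h^3k^2+\log\|\psi\|_1)$. Consider the streams of length at most $(d^\nu\|\psi\|_1)^C$ that end in an instance. An algorithm with $s$ bits that decides whether the outlier is present has
\[
s+1\ge c\Big(\frac{cd}{h^3k^2}\Big)^h .
\]
For an algorithm that outputs the outlier whenever it is present, the bound is $d$ times larger.
\end{theorem}

\section{Proofs}\label{sec:proofs}
We first turn a relation into a matrix of low rank, and then show that a streaming algorithm behaves almost linearly on suitable streams. Together these give the lifting theorem. We then construct two relations, and finally analyze \df.

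\subsection{From a relation to a matrix}
Let $g=4h$. Let $Q=g!$ for type R and $Q=1$ for type D.

\begin{lemma}\label{lem:place}
For $0\le r\le g$ there is an integer-valued signed measure $\mu_r$ on the $r$-tuples of distinct elements of $[\nu]$, such that $\mu_0$ has mass $Q$, $\|\mu_r\|_1\le g^g$, and erasing any one coordinate maps $\mu_r$ to $\mu_{r-1}$.
\end{lemma}
\begin{proof}
For type R, give every $r$-tuple mass $(g-r)!$.

For type D, identify $[\nu]$ with $[g]^2$ and define recursively
\[
\mu_r=\sum_{\emptyset\ne S\subseteq[r]}(-1)^{|S|+1}\mu_{r,S}.
\]
Here $\mu_{r,S}$ puts $(r,l)$ in each coordinate $l\in S$ and fills the other coordinates, in order, according to $\mu_{r-|S|}$. The entries of each tuple are distinct. Now erase coordinate $l$. By induction, for nonempty $S\not\ni l$ the measures $\mu_{r,S}$ and $\mu_{r,S\cup\{l\}}$ have the same image, so they cancel. The remaining term $S=\{l\}$ gives $\mu_{r-1}$. Finally, $\|\mu_r\|_1$ is at most the number of ordered partitions of $[r]$, which is at most $r^r$.
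\end{proof}

\begin{lemma}\label{lem:matrix}
Under the hypothesis of Theorem~\ref{thm:lift}, let $B=K\|\psi\|_1$. There are a set $V$ with $|V|\le d^{2\nu}$, distinct $0/1$ vectors $\*r_b$ of dimension at most $1+d/4$ that begin with $1$, integer vectors $\*x_o$ with $\|\*x_o\|_\infty\le|t^*|+\|\*w\|_1$, and an integer matrix $\Psi(o,b)$, where $o,b\in V$, such that:
\begin{enumerate}
\item[(a)] $\Psi(o,o)=Q\psi_0$ and $\*r_o^T\*x_o=t^*$. Each row of $\Psi$ has at most $K$ nonzero entries and $\ell_1$ norm at most $B$.
\item[(b)] For all $o$ and $t$, the sum of $|\Psi(o,b)|$ over $b\ne o$ with $\*r_b^T\*x_o=t$ is at most $K\psi[t]$.
\item[(c)] There is a family $\F$ of subsets of $V$ with $(cd/(h^3k^2))^h\le|V|/|\F|\le d^h$. Each row of $\Psi$ is an integer combination of their indicator vectors, with coefficients of $\ell_1$ norm at most $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a prime $q$ between $d/(8\nu(k+1))$ and $d/(4\nu(k+1))$. Then $q\ge k$ and $2gq\le d$. Fix $k+1$ directions $0,\dots,k$ in the plane $\mathbb F_q^2$, and put $w_k=-\sum_{j<k}w_j$. Let $V=(\mathbb F_q^2)^\nu$.

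Apart from the first, the coordinates of our vectors are indexed by a position $i\in[\nu]$ and a line in one of the $k+1$ directions. The vector $\*r_b$ is $1$ there if $b_i$ lies on the line, and $0$ otherwise. The vector $\*x_o$ is $w_j$ there if $o_i$ lies on the line and the line has direction $j$, and $0$ otherwise. The first coordinates are $1$ and $t^*$. A position with $b_i=o_i$ contributes $\sum_{j\le k}w_j=0$ to $\*r_b^T\*x_o$. A position where $b_i-o_i$ is nonzero and has direction $j$ contributes $w_j$.

Let $\*L_j^i$ be the $0/1$ matrix whose $(o,b)$ entry is $1$ when $b$ and $o$ agree outside position $i$, and $b_i$ lies on the line through $o_i$ in direction $j$. Define a linear map $\Phi$ on polynomials of degree at most $g$ by
\[
\Phi(X_{j_1}\cdots X_{j_r})=\sum_\pi\mu_r(\pi)\prod_{l=1}^r\big(\*I-\*L_{j_l}^{\pi_l}\big),\qquad j_1\le\dots\le j_r,
\]
and let $\Psi=\Phi(\psi)$.

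The $(o,b)$ entry of the displayed product is $(-1)^r$ if $b$ differs from $o$ exactly in positions $\pi_1,\dots,\pi_r$, along directions $j_1,\dots,j_r$. Otherwise it is $0$. For such $b$, the inner product $\*r_b^T\*x_o$ is the level of the monomial. Each row of $\Phi(X^m)$ has $\ell_1$ norm at most $g^gq^g\le K$, and at most $(1+\nu kq)^g\le K$ points $b$ arise in total for a given $o$. Since $\Phi(1)=Q\*I$, this proves (a) and (b).

Expand the product $\prod_l(X_{j_l}-1)$ and use the consistency of the measures $\mu_r$. This gives
\[
\Phi\Big(\prod_{l=1}^r(X_{j_l}-1)\Big)=(-1)^r\sum_\pi\mu_r(\pi)\prod_{l=1}^r\*L_{j_l}^{\pi_l}.
\]
Since $\psi\equiv0$, it is an integer combination of such products with $h\le r\le g$, with coefficients of $\ell_1$ norm at most $2^g\|\psi\|_1$. Let $\F$ consist of the Cartesian products of $h$ lines, in directions below $k$, and $\nu-h$ points. A row of $\prod_l\*L^{\pi_l}_{j_l}$ is a sum of $q^{r-h}$ indicators of such sets. So the coefficients have total norm at most $(2gq)^g\|\psi\|_1\le B$. Finally,
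\[
\frac{|V|}{|\F|}=\frac{q^h}{\binom\nu hk^h}\ge\Big(\frac{qh}{e\nu k}\Big)^h\ge\Big(\frac{cd}{h^3k^2}\Big)^h.\qedhere
\]
\end{proof}

\subsection{Streams on which an algorithm is almost linear}\label{sec:lin}
Let $W$ be a finite ordered set of \emph{slots}. A \emph{table} assigns a row to each slot. Draw independent uniform blocks $\*g_1,\dots,\*g_N\in[H]^W$, and let $\*Z$ be their sum.

For $\*y\in\Z^W$ with $\|\*y\|_\infty\le N$, the \emph{stream for $\*y$} has two phases. First, for each block in turn, it inserts the indicated number of copies of the row of each slot. Then it goes through the slots $v$ in decreasing order and deletes $Z_v-y_v$ copies of the row of $v$. If $\*y\ge0$, this is a valid stream of length at most $2NH|W|$, and it ends with multiplicities $\*y$. For other $\*y$ we can still run the automaton, completing its transitions arbitrarily.

Let $\sigma_r$ be the state after block $r$. Let $\omega$ consist of the random string, the table and $\sigma=(\sigma_1,\dots,\sigma_N)$. Let $P_\omega$ be the law of $\*Z$ given $\omega$, and put
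\[
|\*y|_\omega=\TV(P_\omega,P_\omega+\*y).
\]
This is symmetric and subadditive in $\*y$. The final state is a function of $\omega$ and $\*Z-\*y$. Hence, given $\omega$, the final states for $\*y$ and $\*y'$ are within total variation distance $|\*y-\*y'|_\omega$.

Given $B_1\ge1$ and $0<\eta<1$, call $\omega$ \emph{good} if every set of integer points of $[-B_1,B_1]^W$ with pairwise distances $|\*y-\*y'|_\omega>\eta$ has at most $2^{s+1}$ elements.

\begin{lemma}\label{lem:pack}
Let $H=4B_1|W|$, and suppose that $\kappa=|W|\log(NH)/N\le(\eta/800)^2$. Then $\omega$ is good with probability at least $0.99$.
\end{lemma}
\begin{proof}
Fix the random string and the table. Given $\sigma$, the blocks are independent, and $\*g_r$ is uniform on the blocks that lead from $\sigma_{r-1}$ to $\sigma_r$. With $\*Z_r=\*g_1+\dots+\*g_r$ we get
\[
\sum_r\mathrm I(\*g_r;\*Z_r\mid\sigma)=\sum_r\big(\mathrm H(\*Z_r\mid\sigma)-\mathrm H(\*Z_{r-1}\mid\sigma)\big)\le|W|\log(NH).
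\]
Fix an $r$ whose term is at most $\kappa$. Let $P'$ and $P''$ be the laws of $\*Z_{r-1}$ and $\*Z_r$ given $\sigma$. The first depends only on $\sigma_{<r}$, and the second only on $\sigma_{\le r}$. Pinsker's inequality gives $\mathbb E\,\TV(P'+\*g_r,P'')\le\sqrt\kappa$.

Given only $\sigma_{<r}$, the block $\*g_r$ is uniform on $[H]^W$, and it determines $\sigma_r$ and hence $P''$. Call a value $\*g$ of this block \emph{typical} if $\TV(P'+\*g,P'')\le\eta/2$. Apply Markov's inequality twice. Except with probability $8\sqrt\kappa/\eta\le0.01$ over $\sigma_{<r}$, at least $3/4$ of the blocks are typical. Assume this holds.

If two typical blocks $\*g,\*g'$ lead to the same state, then $\TV(P'+\*g,P'+\*g')\le\eta$. Since $P_\omega$ is the convolution of $P'$ with another law, $|\*g-\*g'|_\omega\le\eta$.

Now let $\mathcal Y$ be a separated set as in the definition. For uniform $\*g$ and any $\*y\in\mathcal Y$, the point $\*g+\*y$ is a typical block with probability at least $3/4-|W|B_1/H=1/2$. So some translate of $\mathcal Y$ contains at least $|\mathcal Y|/2$ typical blocks. These lead to different states, so $|\mathcal Y|/2\le2^s$.
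\end{proof}

The next lemma is needed only for distinct rows. It shows that random $0/1$ multiplicities hide most small changes.

\begin{lemma}\label{lem:mask}
Let $\omega$ be good and $\eta\le1/|W|$. Let $\*Y$ consist of independent fair bits on $W'\subseteq W$ and zeros elsewhere, independently of $\*Z\sim P_\omega$. If $P$ is the law of $\*Z-\*Y$, then
$\sum_{v\in W'}\hel(P,P+\*e_v)^2\le s+3$.
\end{lemma}
\begin{proof}
Take a maximal separated subset of $\{0,1\}^W$, and let $\hat{\*Y}$ be a point of it within distance $\eta$ of $\*Y$. Given $\*Y$, couple $O=\*Z-\*Y$ with a variable $O'$ of law $P_\omega-\hat{\*Y}$, so that the indicator $E$ of $O\ne O'$ has mean at most $\eta$. Then
\[
\mathrm I(\*Y;O)\le\mathrm I(\*Y;O')+\mathrm H(E)+\mathrm I(\*Y;O\mid O',E)\le(s+1)+1+\eta|W|\le s+3 .
\]
The bits are independent, so $\sum_v\mathrm I(Y_v;O)\le s+3$. Let $P_v$ be the law of $O$ given $Y_v=0$. Then $\mathrm I(Y_v;O)\ge\hel(P_v,P_v-\*e_v)^2\ge\hel(P,P+\*e_v)^2$, because $P$ is the convolution of $P_v$ with another law.
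\end{proof}

\subsection{Proof of Theorem~\ref{thm:lift}}
The proof compresses random data. By Lemma~\ref{lem:matrix}(c), $|V|$ different instances are linear combinations of only $|\F|$ vectors, apart from a fixed offset. Each of those vectors will be described in $O(s+1)$ bits, and each instance will reveal an independent secret. We may assume $s+3\le K$, since otherwise there is nothing to prove.

\textbf{Slots and secrets.} Let $J=100(s+1)$. Let $M=K$ for type R and $M=10^5KB^2$ for type D. The slots are the triples $(j,i,b)\in W=[J]\times[M]\times V$, in lexicographic order. We call $j$ the \emph{batch}.

Each slot has a bit $z_{jib}$ and a label in $\{0,1\}^{\lfloor d/4\rfloor}$. For the decision problem, the bits are independent and uniform, and the labels are zero. For the recovery problem, the bits are $1$, and the labels are independent and uniform. The random part is the \emph{secret} of the slot. It has $\ell=1$ or $\ell=\lfloor d/4\rfloor$ bits respectively.

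The row of a slot is $\*r_b$, followed by $i$ in binary, then the label, then zeros. This fits in $d$ coordinates by the hypothesis on $d$. Rows in the same batch are distinct. We pad $\*x_o$ with zeros.

\textbf{Targets and generators.} For each $j$ and each $o\in V$, define a noise vector $\*n^{jo}\in\Z^W$. It is supported on the slots $(j,i,b)$ with $b\ne o$ and $\Psi(o,b)\ne0$. Its entries there are $|\Psi(o,b)|$ for type R, and independent fair bits for type D. The \emph{targets} are
\[
\*y^{jio}=\*n^{jo}+\sum_{b\in V}z_{jib}\Psi(o,b)\,\*e_{jib}.
\]
For type R, put $\bar{\*y}^{jio}=\*y^{jio}$. For type D, put $\bar{\*y}^{jio}=\*n^{jo}+z_{jio}\*e_{jio}$. In both cases $\bar{\*y}^{jio}\ge0$. By Lemma~\ref{lem:matrix}(a,b), it forms an instance with the query $\*x_o$. The outlier is the row of $(j,i,o)$, and is present exactly when $z_{jio}=1$. So on the stream for $\bar{\*y}^{jio}$, the algorithm reveals the secret of $(j,i,o)$ with probability $0.99$.

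The \emph{generators} of batch $j$ are its noise vectors and the vectors $\sum_{b\in F}z_{jib}\*e_{jib}$ for $i\in[M]$ and $F\in\F$. Their number is $G=|V|+M|\F|\le2M|\F|$, and their entries lie in $[0,B]$. By Lemma~\ref{lem:matrix}(c), every target is an integer combination of the generators of its batch, with coefficients of $\ell_1$ norm at most $2B$.

Apply Section~\ref{sec:lin} with $B_1=(s+2)B$ and $\eta=1/(200B|W|)$. Take the least $N\ge2BB_1$ that satisfies Lemma~\ref{lem:pack}. All these parameters are polynomial in $d^\nu\|\psi\|_1$, and so is the length of the streams.

\textbf{A small basis.} Suppose $\omega$ is good. Scan the generators, batch by batch in increasing order. Keep a generator if its distance under $|\cdot|_\omega$ from every $\{0,\pm1\}$-combination of those already kept exceeds $\eta$. At most $s+1$ are kept. Otherwise the subset sums of the first $s+2$ would be $2^{s+2}$ separated points of $[-B_1,B_1]^W$.

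Choose a batch $j$ uniformly and independently. With probability at least $0.99$, nothing is kept from it. In that case each of its generators is within $\eta$ of a $\{0,\pm1\}$-combination of kept generators from \emph{earlier} batches. Substitute these combinations into a target. We obtain a vector $\tilde{\*y}^{jio}$, supported on batches before $j$, with
\begin{equation}\label{eq:close}
|\*y^{jio}-\tilde{\*y}^{jio}|_\omega\le2B\eta\le0.01,\qquad\|\tilde{\*y}^{jio}\|_\infty\le N .
\end{equation}

\textbf{The code.} The encoder and decoder share the random string, the blocks, $j$, all noise vectors, and the secrets of the other batches. These are independent of the secrets of batch $j$, which only the encoder knows. If $\omega$ is good and nothing is kept from batch $j$, the encoder sends:
\begin{enumerate}
\item the state reached after inserting all blocks and then deleting all $Z_v$ copies for each slot $v$ in batches $J,J-1,\dots,j$;
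\item the names of the generators kept from batches before $j$;
\item for each generator of batch $j$, its $\{0,\pm1\}$ coefficients.
\end{enumerate}
Otherwise it sends a failure flag. Since $J\le100G$, the message has $O((s+1)G)$ bits.

The decoder can compute every $\tilde{\*y}^{jio}$. This vector vanishes on batches $j,\dots,J$, so its stream passes through the transmitted state. The remaining deletions involve only rows of earlier batches, which the decoder knows. For each $(i,o)$, the decoder completes that stream, asks the query $\*x_o$, and reads off a guess for the secret of $(j,i,o)$.

\textbf{The error.} The encoder fails with probability at most $0.02$. Given $\omega$, all secrets, the noise and $j$, the law of $\*Z$ is still $P_\omega$. This is because the states $\sigma_r$ depend on those data only through the table. By \eqref{eq:close}, replacing $\tilde{\*y}^{jio}$ by $\*y^{jio}$ changes the probability of a wrong guess by at most $0.01$.

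For type D we must also pass from $\*y^{jio}$ to $\bar{\*y}^{jio}$. Condition on a good $\omega$, the secrets and $j$, but not on the noise. Let $P$ be the law of $\*Z-\*n^{jo}$. By the triangle inequality and translation invariance, the laws of $\*Z-\*y^{jio}$ and $\*Z-\bar{\*y}^{jio}$ are within total variation distance
\[
\sqrt2\sum_{b\ne o}|\Psi(o,b)|\,\hel(P,P+\*e_{jib}).
\]
By Lemma~\ref{lem:mask} and Cauchy--Schwarz, the average of this over $i\in[M]$ is at most $B\sqrt{2(s+3)/M}<0.01$.

The algorithm errs on $\bar{\*y}^{jio}$ with probability at most $0.01$. So the decoder's error probability, averaged over the $M|V|$ secrets, is at most $0.05$. The secrets are independent, and the binary entropy of $0.05$ is below $0.3$. By Fano's inequality and concavity, the message has at least $M|V|(0.95\ell-0.3)\ge M|V|\ell/2$ bits. Hence $s+1=\Omega(\ell|V|/|\F|)$, and Lemma~\ref{lem:matrix}(c) finishes the proof. \qed

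\subsection{Two relations}
A relation has degree only $4h$, but must connect levels that are very far apart. We use one variable for each scale. Let $\Gamma=2^L\ge2$, $w_j=(-2)^j$ and $t^*=-w_L$, so that $|t^*|=\Gamma$. Put
\[
R_0=X_0,\qquad R_j=X_jX_{j-1}^2\quad(j\ge1).
\]
Multiplying a monomial by $R_0$ raises its level by $1$. Multiplying by any other $R_j$ leaves its level unchanged.

For real exponents $\lambda_j$, the binomial series gives
\begin{equation}\label{eq:trunc}
\prod_jR_j^{\lambda_j}\equiv P_\lambda:=\sum_{|\alpha|<h}\prod_j\binom{\lambda_j}{\alpha_j}(R_j-1)^{\alpha_j}.
\end{equation}
Each monomial of $P_\lambda$ is a product of fewer than $h$ of the $R_j$, so it has degree at most $3(h-1)$. Suppose $\sum_j|\lambda_j|\le\Lambda$. Comparing coefficients with those of $(1-u)^{-\Lambda}$ shows that
\begin{equation}\label{eq:norm}
\|P_\lambda\|_1\le\sum_{r<h}2^r\binom{\Lambda+r-1}r .
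\end{equation}

\begin{lemma}\label{lem:two}
There is a relation of order $h$ with $k=L+1$, $\psi_0=1$ and $\|\psi\|_1\le3(4\Gamma)^{h-1}$, whose nonconstant monomials have levels in $\{0,\dots,h-1\}$.
\end{lemma}
\begin{proof}
Let $\lambda_j=-(-2)^{L-j}$ for $0\le j\le L$. Then $\prod_jR_j^{\lambda_j}=X_L^{-1}$, so $\psi=1-X_LP_\lambda\equiv0$. The monomial $X_L$ has level $0$, which gives the claim about levels. For the norm, use \eqref{eq:norm} with $\Lambda=2\Gamma$ and $\binom{\Lambda+r-1}r\le\Lambda^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one} and of the lower bound in Theorem~\ref{thm:core}]
We may assume $d\ge C\log^2n$, since otherwise the claims are empty. Use Lemma~\ref{lem:two} with the type that matches the setting. Let $\Gamma$ be the largest power of two that is at most $n^{c_0}$.

Put $\delta=1/2$ in setting (R), and $\delta=(p-2h+2)/2>0$ in setting (D). An instance has $O(K^2\Gamma^{h-1})$ or $O(K^4\Gamma^{2h-2})$ rows respectively. Both bounds are $d^{O(1)}\Gamma^{p-2\delta}$. Choose $c_0$ small and then $C$ large. The streams of Theorem~\ref{thm:lift} then have length at most $n/2$, and each instance has at most $m=\lfloor\Gamma^{p-\delta}\rfloor$ rows.

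The background contributes at most $h^pm$ to $\|\*A\*x\|_p^p$, and an outlier contributes at least $\Gamma^p$. So for small $c$, an $n^c$-approximation decides whether the outlier is present. A contraction estimate also does. Its absolute value is at most $\frac32h^pm$ without the outlier, and at least $\frac12\Gamma^p-\frac32h^pm$ with it. Theorem~\ref{thm:lift} gives $s=\Omega(d^h/\log^{2h}n)$.

For a coreset, either guarantee at the query $\*e_1$ bounds the total weight by $\frac32m$. If the coreset omitted a present outlier, its value at $\*x$ would be at most $\frac32h^pm$ in absolute value, which violates the same guarantee at $\*x$. So it contains the outlier, which is its only row with $\*a^T\*x=t^*$. The second part of Theorem~\ref{thm:lift} gives $s=\Omega(d^{h+1}/\log^{2h}n)$.
\end{proof}

For non-integer $p$ we can hide an outlier from polynomials of \emph{every} degree. Each power $t^r$ is small compared with $|t|^p$ on one side: for large $t$ if $r<p$, and for small $t$ if $r>p$. So we cancel the powers below $p$ with rows at levels far below $\Gamma$, and the powers above $p$ with rows at levels far above $\Gamma$. Write $\mathrm{cost}(\psi)=\sum_t\psi[t]\,|t|^p$.

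\begin{lemma}\label{lem:three}
Let $p>0$ be at distance $\delta>0$ from the integers. Let $k=2L+1$, and suppose $\Gamma\ge(2k+2)^{4h}$. There is a relation of order $h$ with
\[
\|\psi\|_1\le(Ck)^{4h}\Gamma^{2p+1},\qquad\mathrm{cost}(\psi)\le(Ck)^{4h}\,\psi_0\,\Gamma^{p-\delta},
\]
where $C$ depends only on $p$.
\end{lemma}
\begin{proof}
Let $E(t)=X_{2L}^{(t-t^*)/\Gamma^2}$. Its Taylor coefficients of degree below $h$ are polynomials in $t$ of degree below $h$, and $E(t^*)=1$. Comparing exponents shows that
\[
X_{2L}^{w_j/\Gamma^2}=X_j\prod_{l=j+1}^{2L}R_l^{(-2)^{j-l}} .
\]
Hence, for $j\in\{0,2L\}$ and an integer $0\le i<h$, we have $E(iw_j)=X_LX_j^i\prod_{l\ge1}R_l^{\lambda_l}$ with $\sum_l|\lambda_l|\le h$. By \eqref{eq:trunc} and \eqref{eq:norm}, $E(iw_j)\equiv E_{j,i}$ for a real polynomial $E_{j,i}$ of degree at most $4h$ and norm at most $8^h$. All its monomials are nonconstant and have level $iw_j$.

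Let $\beta_{ri}$ be the coefficient of $t^r$ in the $i$-th Lagrange polynomial for the nodes $0,\dots,h-1$. Then $\sum_{r,i}|\beta_{ri}|\le\sum_ih\binom{h-1}i\le4^h$. If $F$ has degree below $h$, its coefficient of $t^r$ equals both $\sum_i\beta_{ri}F(i)$ and $\Gamma^{-2r}\sum_i\beta_{ri}F(i\Gamma^2)$. Use the first formula for $r<p$ and the second for $r>p$. This gives
\[
\chi:=1-\sum_{r<p}\sum_i\beta_{ri}(t^*)^rE_{0,i}-\sum_{r>p}\sum_i\beta_{ri}(t^*/\Gamma^2)^rE_{2L,i}\equiv0 .
\]
The first double sum has norm at most $32^h\Gamma^{\lfloor p\rfloor}$ and levels in $[0,h]$. The second has norm at most $32^h\Gamma^{-\lceil p\rceil}$ and levels in $[0,h\Gamma^2]$. Therefore $\mathrm{cost}(\chi)\le2\cdot32^hh^p\Gamma^{p-\delta}$.

It remains to make the coefficients integers. Expand $\Gamma^{p+1}\chi$ in the basis $(X-1)^\alpha$ with $h\le|\alpha|\le4h$, and round each coefficient to the nearest integer. Call the result $\psi$. Then $\psi\equiv0$. The change has norm at most $\frac12(2k+2)^{4h}$, so $\psi_0\ge\Gamma^{p+1}/2$. Its levels are at most $5h\Gamma^2$ in absolute value, so its cost is at most $(2k+2)^{4h}(5h)^p\,\Gamma^{p+1}\Gamma^{p-1}$. Both bounds follow.
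\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
Let $\Gamma$ be the largest power of two that is at most $n^{c_0}$, and let $h=\lfloor\delta\log\Gamma/(32\log d)\rfloor$. Then $K\le\Gamma^{\delta/8}$. For large $C$, the assumed range of $n$ forces $h\ge1$ and forces $d$ to be large. Also $h,k=O(d^{1/11})$. So Lemma~\ref{lem:three} applies, its factor $(Ck)^{4h}$ is at most $K$, and Theorem~\ref{thm:lift} applies with type R. The streams have length $\Gamma^{O(1)}$, which is at most $n$ for small $c_0$.

An outlier contributes at least $\psi_0\Gamma^p$ to $\|\*A\*x\|_p^p$. The background contributes at most
\begin{equation}\label{eq:gap}
2K^2\,\mathrm{cost}(\psi)\le\psi_0\Gamma^{p-\delta/2}.
\end{equation}
So for small $c$, an $n^c$-approximation detects the outlier. Since $h^3k^2=O(d^{5/11})$, Theorem~\ref{thm:lift} gives $s\ge d^{h/2}\ge\Gamma^{\delta/128}$.
\end{proof}

\subsection{\df}
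Let $p\ge2$, so that $1\le\rho\le2$. We may assume that $n$ is large. We first show that rows of small sensitivity can be halved. The net is obtained from a mistake bound, an idea used in \cite{Zha}.

\begin{lemma}\label{lem:half}
Let $E$ be a subspace of $\R^{2n}$, and let $I$ be a set of coordinates with $|y_i|^p\le\tau\|\*y\|_p^p$ for all $\*y\in E$ and $i\in I$. Let $0<\epsilon\le1/2$ and $\tau\le c\epsilon^{p+2}/\log^3(n/\epsilon)$. For independent fair signs $\xi_i$, with probability $1-n^{-2}$,
\[
\Big|\sum_{i\in I}\xi_i\max(y_i,0)^p\Big|\le\frac\epsilon2\|\*y\|_p^p\qquad\text{for all }\*y\in E .
\]
\end{lemma}
\begin{proof}
Let $\|\*y\|_p\le1$ and $0<t\le\tau^{1/p}$. Start with $\*y'=\*0$ and no constraints. While some $i\in I$ has $|y_i-y_i'|>t$, do the following. Add the constraint that coordinate $i$ is within $t/4$ of the multiple of $t/2$ nearest to $y_i$. Then replace $\*y'$ by the point $\*y''\in E$ of least $\ell_p$ norm that satisfies all constraints so far.

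Each step has $\|\*y''-\*y'\|_p^p\ge(t/2)^p/\tau$. The midpoint of $\*y'$ and $\*y''$ satisfies the old constraints, so its norm is at least $\|\*y'\|_p$. Clarkson's inequality now gives $\|\*y''\|_p^p\ge\|\*y'\|_p^p+2(t/4)^p/\tau$. Since $\*y$ is always feasible, there are $O(\tau t^{-p})$ steps. Each step has $O(n/t)$ possible constraints. So the final $\*y'$ lies in a fixed set of size $\exp(O(\tau t^{-p}\log(n/t)))$.

Let $\gamma$ be a small constant times $\epsilon$. Put $\theta_l=(\gamma/n)^{1/p}(1+2\gamma)^l$ for $l\ge0$, and $\theta_{-1}=0$. If $\theta_l\le\tau^{1/p}$, take $t=\gamma\theta_l$ above and let $S_l=\{i\in I:y_i'>(1+\gamma)\theta_l\}$. Otherwise let $S_l=\emptyset$. Then
\[
\{i\in I:y_i>\theta_{l+1}\}\subseteq S_l\subseteq\{i\in I:y_i>\theta_l\}.
\]
Hence $|S_l|\le\theta_l^{-p}$. Moreover, $\sum_l(\theta_l^p-\theta_{l-1}^p)\mathbf 1_{S_l}$ is within $O(\gamma)$ of $(\max(y_i,0)^p)_{i\in I}$ in $\ell_1$.

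Apply Hoeffding's inequality and a union bound over all $l$ and all possible sets $S_l$. With probability $1-n^{-2}$, each of them satisfies
\[
\Big|\sum_{i\in S_l}\xi_i\Big|\le C\theta_l^{-p}\sqrt{\tau\gamma^{-p}\log(n/\gamma)} .
\]
The sum of $(\theta_l^p-\theta_{l-1}^p)/\theta_l^p$ over $\theta_l\le1$ is $O(\log(n/\gamma))$. So the total error is $O(\gamma)$ when $c$ is small.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:core}]
Let $f^l$ be the multiplicities held by sketch $l$ when it is decoded, and let $\*A_l$ be the corresponding matrix. These are independent of that sketch's CountSketch. In the next two paragraphs $\*u^{\*x}$ refers to $f^l$.

The vector $\*u^{\*x}$ depends only on $\*A_l\*x$. Normalize $\|\*A_l\*x\|_\infty=1$, so that $\|\*u^{\*x}\|\ge1$. This sphere has a $\tau/(200nh)$-net in $\ell_\infty$ of size $(n/\tau)^{O(d)}$. Moving to the net changes $\*u^{\*x}$ by at most $\tau/200$ in $\ell_1$. By Theorem~\ref{thm:cs}, with probability $1-n^{-2}$ we have, for all $\*x$ and $\*a$,
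\[
|\hat u^{\*x}_{\*a}-u^{\*x}_{\*a}|\le\tau\|\*u^{\*x}\|/8,\qquad\|\*u^{\*x}\|/2\le\hat F^{\*x}\le2\|\*u^{\*x}\| .
\]

It follows that $\hat f_{\*a}\le f^l_{\*a}$, so only true rows are output. The remainder $e_{\*a}=f^l_{\*a}-\hat f_{\*a}$ satisfies $e_{\*a}|\*a^T\*x|^h\le\tau\|\*u^{\*x}\|\le\tau\|\*u^{\*x}\|_\rho$. Raise this to the power $\rho$ and use \eqref{eq:kernel}. In either setting we get
\[
e_{\*a}|\*a^T\*x|^p\le\tau\|\*A_l\*x\|_p^p\qquad\text{for all }\*x .
\]

Given the earlier steps, $f^{l+1}_{\*a}$ is $e_{\*a}$ or $0$ according to independent fair coins. Thus $f^l_{\*a}-\hat f_{\*a}-2f_{\*a}^{l+1}=\xi_{\*a}e_{\*a}$. Apply Lemma~\ref{lem:half} with accuracy $\epsilon'=\epsilon/(6\Lambda+6)$, taking $\tau$ as large as the lemma allows. The subspace consists of the vectors with coordinates $e_{\*a}^{1/p}\*a^T\*x$ and $\hat f_{\*a}^{1/p}\*a^T\*x$, and $I$ is the first group of coordinates.

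Using both $\*x$ and $-\*x$, we see that replacing $f^l$ by $\hat f+2f^{l+1}$ changes each of the sums in \eqref{eq:contract} and \eqref{eq:lp} by at most $\epsilon'\|\*A_l\*x\|_p^p$. In particular $2^l\|\*A_l\*x\|_p^p\le(1+\epsilon')^l\|\*A\*x\|_p^p$. With probability $0.999$ no row has depth above $\Lambda$. The total error is then at most $((1+\epsilon')^{\Lambda+1}-1)\|\*A\*x\|_p^p\le\frac\epsilon3\|\*A\*x\|_p^p$.

To thin the output, repeat the halving offline on its weighted rows. At each level set aside exactly the rows of sensitivity above $\tau$. The same analysis applies, and at most $(\Lambda+1)d^{p/2}/\tau$ rows remain. Finally, each of the $\Lambda+1$ sketches stores $O(\tau^{-2}d\log(n/\tau))\cdot d^h$ integers of $O(\log n)$ bits.
\end{proof}

\section{Applications}\label{sec:app}
\subsection{Latent Variable Modeling}
The method of moments whitens the tensor before it factorizes it \cite{AGHKT}. For $\*A$ of full column rank, let $\*W=(\*A^T\*A)^{-1/2}$. The whitened tensor $\sum_i(\*W\*a_i)^{\otimes p}$ has spectral norm
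\[
\lambda(\*A)=\max_{\*x\ne\*0}\frac{|\T(\*x,\dots,\*x)|}{\|\*A\*x\|^p}.
\]
This is the weight of its best rank-one approximation. It can be computed from $\T$ and $\*A^T\*A$. Without deletions and for even $p$, a coreset and $\*A^T\*A$ approximate it in $\tilde O(d^{p/2+1})$ bits.

\begin{corollary}\label{cor:white}
For each integer $p\ge3$ there are $c,C>0$ such that, for $n\ge d^C$, computing an $n^c$-approximation of $\lambda(\*A)$ in a dynamic stream takes $\tilde\Theta(d^p)$ bits.
\end{corollary}
\begin{proof}
Take the type R instances from the proof of Theorem~\ref{thm:one}, with $m=\lfloor\Gamma^{p-1/2}\rfloor\ge\Gamma^2$. We detect the outlier using an algorithm for $\lambda$ in dimension $d+1$. Give every row an extra coordinate, numbered $0$ and equal to zero. When $\*x$ is revealed, insert $m$ copies of $\*e_0$ and $m$ copies of each $\*e_j-x_j\*e_0$. For small $c_0$ and large $C$, the stream still has length at most $n$.

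A background row equals $\sum_ja_j(\*e_j-x_j\*e_0)+(\*a^T\*x)\*e_0$. So every row other than the outlier has leverage score $\|\*W\*a\|^2\le(d+p^2)/m$. The leverage scores sum to $d+1$. Hence the sum of $\|\*W\*a\|^p$ over these rows is $O(d^{p/2}m^{1-p/2})$.

Testing against $\*x+\*e_0$ shows that an outlier has leverage score $\Omega(\Gamma^2/m)$. Its rank-one term therefore has norm $\Omega(\Gamma^{1/2}m^{1-p/2})$. For large $C$ this exceeds the previous bound by a factor $\Gamma^{1/4}$. So an $n^c$-approximation detects the outlier, and Theorem~\ref{thm:lift} applies.
\end{proof}

When the outlier is present, the whitened tensor in this proof has rank one up to relative error $n^{-\Omega(1)}$. The space is thus needed even to notice a single dominant factor.

\subsection{Robust Losses}
\begin{corollary}\label{cor:loss}
Let $\alpha>0$ and $\beta\ge0$. Suppose $\phi(t)=\Theta(|t|^\alpha)$ for $|t|\le1$ and $\phi(t)=\Theta(|t|^\beta)$ for $|t|\ge1$. Consider approximating $\sum_i\phi(\*a_i^T\*x)$ within a sufficiently large constant factor in a dynamic stream, with $d^C\le n\le2^{d^{1/11}}$. If $\alpha$ and $\beta$ are integers and $\alpha\le\beta$, this takes $\tilde\Theta(d^\beta)$ bits. In every other case it takes $n^{\Omega(1)}$ bits.
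\end{corollary}
\begin{proof}
If $\alpha\le\beta$, then $\phi(t)=\Theta(|t|^\alpha+|t|^\beta)$. For integer exponents, two copies of \ks\ give the upper bound. In the hard instances the values $\*a^T\*x$ are integers of size at most $dn$. So the queries $\*x$ and $\*x/(dn)$ approximate $\|\*A\*x\|_\beta^\beta$ and a known multiple of $\|\*A\*x\|_\alpha^\alpha$. Theorems~\ref{thm:one} and~\ref{thm:frac} give the lower bounds.

If $\alpha>\beta$, choose a non-integer $p$ strictly between them. Then $\phi(t)=O(|t|^p)$ for all $t$. Use the instances of Theorem~\ref{thm:frac} with the query $\*x/t^*$. An outlier contributes $\Omega(\psi_0)$. By \eqref{eq:gap}, the background contributes $O(\psi_0\Gamma^{-\delta/2})$.
\end{proof}

The Huber loss has $(\alpha,\beta)=(2,1)$ and the Tukey loss has $(\alpha,\beta)=(2,0)$, so both take $n^{\Omega(1)}$ bits.

\section{Conclusion}
We determined, up to logarithmic factors, the dependence on $d$ of the space needed for moment tensors and their coresets under deletions. With repeated rows, no summary for contractions is substantially smaller than the tensor, and only integer exponents admit polynomial space. With distinct rows, kernelization to order $\lceil p/2\rceil$ is optimal for norms and for coresets.

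Several questions remain. Our hard streams pass through repeated rows even when the final rows are distinct, and we do not know whether the same exponents hold when rows are distinct at all times. For odd $p\ge3$ and distinct rows, our theorems place a single signed contraction only between $d^{\lceil p/2\rceil}$ and $d^{\lceil p/2\rceil+1}$. We have not optimized the dependence on $\epsilon$ or the threshold $n\ge d^C$. Finally, it would be useful to decode \df\ in polynomial time.

\end{document}
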